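# The Exact Asymptotic Complexity of Confidence Interval Based Algorithms for Fixed Confidence MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed, as the error probability $\delta$ vanishes, to identify the best arms of a bandit by separating valid confidence intervals for the arm means. Kejriwal, Karamchandani, and Nair showed that, on Gaussian instances, two versions of LUCB with forced exploration are within factors $6\alpha$ and $4\alpha$ of the information theoretic bound $T^*\log(1/\delta)$, where $\alpha>1$. We compute the exact asymptotic cost of classical LUCB, without forced exploration, and show that it is within a factor $2$. No algorithm that stops by separating valid intervals has a smaller worst-case factor. We also find the optimal constant for this class on every instance, and attain it with a new variant, LUCB Pivot. These results cover top-$m$ identification, exponential families and arbitrary bounded rewards. For sub-Gaussian best arm identification, we prove the factor $2$ in a finite-confidence form that is uniform over instances.

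## 1 Introduction

In fixed confidence best arm identification (BAI), a learner samples the arms of a multi-armed bandit (MAB) until it can name the best one with error probability at most $\delta$. Any such learner needs about $T^*\log(1/\delta)$ samples, where $T^*$ depends on the instance. Algorithms that stop by a generalized likelihood ratio (GLR) test, such as Track & Stop, attain this bound (Garivier and Kaufmann 2016).

An older family of algorithms keeps one confidence interval per arm and stops when the intervals separate. Its main representative is LUCB (Kalyanakrishnan et al. 2012), whose original guarantee has a large constant. Kaufmann and Kalyanakrishnan (2013) bounded the cost of KL-LUCB using a sum of inverse Chernoff informations between the arms and a separating point. The work closest to ours is Kejriwal, Karamchandani, and Nair (2025), henceforth KKN. They add forced exploration to LUCB and prove an asymptotic upper bound of $4\alpha/M^2$ on the normalized expected cost, with $M$ defined in Section 3.2. They bound this constant by $6\alpha T^*$, and obtain $4\alpha T^*$ for a variant called LUCB Greedy. To our knowledge, $4\alpha$ is the best factor known for this family.

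We identify two constants $T_{\rm CI}$ and $T_{\rm LUCB}$ that satisfy, on every instance,
$$T^*<T_{\rm CI}\le T_{\rm LUCB}\le 2T^*.$$

- LUCB without forced exploration costs $(T_{\rm LUCB}+o(1))\log(1/\delta)$, almost surely and in expectation. In the setting of KKN, $T_{\rm LUCB}=4/M^2$.
- Every algorithm that stops with separated valid intervals costs at least $(T_{\rm CI}-o(1))\log(1/\delta)$, and LUCB Pivot attains this. Unlike GLR algorithms, these algorithms therefore never attain $T^*$.
- The supremum of $T_{\rm CI}/T^*$ over Gaussian instances is $2$. So LUCB has the best possible worst-case factor in its class.

We also prove a finite-confidence bound for LUCB with leading term $2T^*\log(1/\delta)$ and a remainder nearly linear in $T^*$. For comparison, the finite-confidence bound for the GLR based TTUCB algorithm (Jourdan and Degenne 2023, Theorem 2.4) has leading constant $2T^*_{1/2}\ge 2T^*$ and a term of order $(T^*\log T^*)^{1.2}$. Here $T^*_{1/2}$ is the optimal constant when half the samples go to the best arm.

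Section 2 gives the formulation and the lower bound. Sections 3 and 4 treat LUCB and LUCB Pivot, and Section 5 compares the constants on examples. The longer proofs are in the supplementary material.

## 2 Problem Formulation

Arm $i\in[K]$ yields i.i.d. rewards with law $\nu_i$, independently of the other arms. Its mean $\mu_i$ lies in an open interval $I$. We assume
$$\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_K.$$
The learner must identify $A=\{1,\dots,m\}$, so BAI is the case $m=1$. Write
$$B=[K]\setminus A,\qquad G=(\mu_{m+1},\mu_m),\qquad L=\log(1/\delta).$$
For $m=1$, write $\Delta_i=\mu_1-\mu_i$. The total number of pulls is $\tau$. An algorithm is $\delta$-PC if, on every instance, it returns a wrong set with probability at most $\delta$. For almost sure statements, runs with different $\delta$ use the same reward sequences.

We consider three models. Each comes with a divergence $d_i(x)$ for $x\in I$.

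- **M1: 1-sub-Gaussian rewards.** Here $I=\mathbb R$ and $d_i(x)=(\mu_i-x)^2/2$.
- **M2: a regular one-parameter exponential family.** The densities are $e^{\theta y-\psi(\theta)}$, and $I$ is the range of means. Let $\theta_x$ be the parameter with mean $x$, and $\psi^*$ the convex conjugate of $\psi$. Then $d_i(x)=\psi^*(\mu_i)-\theta_x\mu_i+\psi(\theta_x)$.
- **M3: all laws on $[0,1]$ with mean in $I=(0,1)$.** Here $d_i$ is defined by (1) below.

In M2 and M3,
$$d_i(x)=\inf\{\mathrm{KL}(\nu_i,\rho):\rho\text{ belongs to the model and has mean }x\}.\tag{1}$$
Unit variance Gaussians belong to both M1 and M2, with the same $d_i$.

### 2.1 Lower Bounds

Call $n\in[0,\infty)^K$ *feasible* if
$$n_ad_a(x)+n_bd_b(x)\ge1\qquad\text{for all }a\in A,\ b\in B,\ x\in I.\tag{2}$$
Let $T^*$ be the minimum of $\sum_i n_i$ over feasible vectors. In M2 and M3 this is the usual characteristic time. The standard change of measure gives $\liminf\mathbb E\tau/L\ge T^*$ for $\delta$-PC algorithms (Kaufmann, Cappé, and Garivier 2016; Garivier and Kaufmann 2016). In M1, $T^*$ is the characteristic time of the Gaussian instance with the same means.

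Call an algorithm *interval certified* if, on stopping, it reports a set $S$ of $m$ arms and intervals $J_1,\dots,J_K$ such that:

1. $\inf J_a\ge\sup J_b$ for all $a\in S$ and $b\notin S$;
2. $\mathbb P(\tau<\infty,\ \mu_i\notin J_i)\le\delta$ for each arm $i$ and every choice of arm laws in the model.

The sampling and stopping rules are arbitrary, and each interval may use all the data. LUCB, KL-LUCB and LUCB Greedy belong to this class.

For $x\in G$, define
$$\Phi_A(x)=\sum_{a\in A}\frac1{d_a(x)},\qquad \Phi_B(x)=\sum_{b\in B}\frac1{d_b(x)},\qquad \Phi=\Phi_A+\Phi_B.$$
The function $\Phi_A$ is continuous, strictly increasing and diverges at $\mu_m$. The function $\Phi_B$ is continuous, strictly decreasing and diverges at $\mu_{m+1}$. Set
$$T_{\rm CI}=\min_{x\in G}\Phi(x).$$

**Theorem 1.** *In M2 and M3, every family of interval certified algorithms satisfies $\mathbb P(\tau\le(1-\varepsilon)T_{\rm CI}L)\to0$ as $\delta\downarrow0$, for each $\varepsilon>0$. In particular, $\liminf\mathbb E\tau/L\ge T_{\rm CI}$.*

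The theorem also applies to algorithms for M1 when the arms are unit variance Gaussians.

## 3 The Exact Asymptotics of LUCB

### 3.1 The LUCB Algorithm

Let $\hat\mu_{i,n}$ be the mean of the first $n$ rewards of arm $i$. Define $\hat d_{i,n}$ by substituting $\hat\mu_{i,n}$ for $\mu_i$ in M1 and M2, and the empirical law for $\nu_i$ in M3. Put $Z_i(n,x)=n\hat d_{i,n}(x)$.

The exploration rate is
$$\beta(t)=\log(cKt^\alpha/\delta).$$
In M1 and M2, take any $\alpha>1$ and $c=2\sum_n n^{-\alpha}$. In M3, take any $\alpha>3$ and $c=17\sum_n n^{1-\alpha}$.

At the start of round $t$, arm $i$ has $N_i=N_i(t)\le t$ samples and empirical mean $\hat\mu_i$. Its interval $J_i=[\mathrm{LCB}_i,\mathrm{UCB}_i]$ is the smallest closed interval containing $\hat\mu_i$ and $\{x\in I:Z_i(N_i,x)\le\beta(t)\}$. In M1 its endpoints are $\hat\mu_i\pm\sqrt{2\beta(t)/N_i}$.

**Algorithm 1: LUCB.** Pull each arm once. In round $t=1,2,\dots$:

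1. Let $S$ consist of the $m$ arms with the largest empirical means.
2. Choose the *candidates* $h\in\arg\min_{i\in S}\mathrm{LCB}_i$ and $\ell\in\arg\max_{i\notin S}\mathrm{UCB}_i$.
3. If $\mathrm{LCB}_h>\mathrm{UCB}_\ell$, stop and return $S$. Otherwise pull $h$ and $\ell$.

Ties are broken arbitrarily. As in the original LUCB, $\beta$ depends on the round index. KKN use the arm's pull count instead, and add forced exploration. Lemma 1 in the supplement shows that Algorithm 1 is interval certified and $\delta$-PC.

### 3.2 Heuristic Calculations

Arm $i$ needs about $L/d_i(x)$ pulls to exclude $x$ from its interval. Separating all the intervals at $x$ therefore takes about $L\Phi_A(x)$ pulls in $A$ and $L\Phi_B(x)$ pulls in $B$. Once $S=A$, LUCB samples the two groups equally. It should thus separate them at the unique $s\in G$ with $\Phi_A(s)=\Phi_B(s)$. Define
$$T_{\rm LUCB}=\Phi(s)=2\Phi_A(s).$$

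For M1 and $m=1$, this picture is due to KKN. In that case $s=\mu_1-M$, where $M\in(0,\Delta_2)$ solves $M^{-2}=\sum_{i\ge2}(\Delta_i-M)^{-2}$, and $T_{\rm LUCB}=4/M^2$.

### 3.3 Formal Results for LUCB

**Theorem 2.** *In each of M1–M3, as $\delta\downarrow0$, Algorithm 1 satisfies*
$$\frac{\tau}{L}\to T_{\rm LUCB}\quad\text{almost surely},\qquad \frac{\mathbb E\tau}{L}\to T_{\rm LUCB}.$$
*The pull counts at termination satisfy $N_i/L\to1/d_i(s)$ almost surely.*

LUCB has two sources of inefficiency. Giving half the pulls to the best arm costs at most a factor $2$ (Russo 2016). Using separate intervals instead of testing differences costs a factor $2$ already for two Gaussian arms (see Kaufmann, Cappé, and Garivier 2016). The next theorem shows that the two losses together cost at most a factor $2$.

**Theorem 3.** *On every instance of M1–M3,*
$$T^*<T_{\rm CI}\le T_{\rm LUCB}\le2T^*.$$
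*For every $K$ and $m$, the supremum of $T_{\rm CI}/T^*$ over unit variance Gaussian instances is $2$.*

*Proof.* The middle inequality holds by definition. For the last one, take a feasible $n$ and put $p=\min_{a\in A}n_ad_a(s)$ and $q=\min_{b\in B}n_bd_b(s)$. By (2), $p+q\ge1$. Hence
$$\sum_in_i\ge p\,\Phi_A(s)+q\,\Phi_B(s)\ge\Phi_A(s)=T_{\rm LUCB}/2.$$

For the first inequality, let $x^*$ minimize $\Phi$ and set $n_i=1/d_i(x^*)$. In (2), the first term exceeds $1$ when $x<x^*$, the second exceeds $1$ when $x>x^*$, and the sum equals $2$ at $x^*$. The sum attains its minimum on $[\mu_b,\mu_a]$, so this minimum exceeds $1$. Thus $(1-\varepsilon)n$ is feasible for some $\varepsilon>0$.

Finally, consider Gaussian arms with $\mu_m-\mu_{m+1}=\Delta$. These two arms alone give $T_{\rm CI}\ge16/\Delta^2$. Send the means of the other arms of $A$ to $+\infty$, and those of the other arms of $B$ to $-\infty$. The choice $n_m=n_{m+1}=4/\Delta^2$, with $n_a=1/d_a(\mu_m)$ and $n_b=1/d_b(\mu_{m+1})$ for the other arms, is feasible. Its sum tends to $8/\Delta^2$. ∎

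**Corollary 3.1.** *Algorithm 1 satisfies $\lim\mathbb E\tau/L\le2T^*$ on every instance. For no $K$ and $m$ can an interval certified algorithm guarantee a factor smaller than $2$ on all Gaussian instances.*

Combined with Theorem 3 of KKN, our comparison also improves the guarantee for their forced-exploration version from $6\alpha T^*$ to $2\alpha T^*$.

Theorem 2 fixes the instance before sending $\delta$ to zero. The next result shows that the factor $2$ holds uniformly.

**Theorem 4.** *Consider M1 with $m=1$ and $\delta\le1/e$, and put $\Lambda=\log(e+K+T^*L)$. Algorithm 1 satisfies*
$$\mathbb E\tau\le2T^*L+C\left(T^*\sqrt{L\Lambda}+T^*\Lambda+K\right),$$
*where $C$ depends only on $\alpha$.*

## 4 An Optimal Variant of LUCB

### 4.1 Heuristic Calculations

LUCB separates the intervals at $s$. The constant that KKN obtain for LUCB Greedy equals $\Phi((\mu_1+\mu_2)/2)$, which corresponds to separation at the midpoint. In general, neither point minimizes $\Phi$. We therefore estimate a minimizer, and skip any candidate whose interval already excludes it.

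**Algorithm 2: LUCB Pivot.** Run Algorithm 1 with two changes.

1. In the first round in which every arm has at least $\sqrt L$ samples, compute a *pivot* $p$. It minimizes $\sum_i1/\hat d_{i,N_i}(x)$ over the open interval between the $(m+1)$-th and $m$-th largest empirical means. If there is no minimizer, use the midpoint of these means. The pivot is never updated.
2. From then on, in rounds $t\le L^2$, if exactly one of $J_h,J_\ell$ contains $p$, pull only that candidate.

The return to LUCB after round $L^2$ limits the cost of a poorly estimated pivot. The intervals and the stopping rule are unchanged, so Algorithm 2 is also interval certified and $\delta$-PC.

### 4.2 Formal Results for LUCB Pivot

**Theorem 5.** *In each of M1–M3, as $\delta\downarrow0$, Algorithm 2 satisfies*
$$\frac{\tau}{L}\to T_{\rm CI}\quad\text{almost surely},\qquad\frac{\mathbb E\tau}{L}\to T_{\rm CI}.$$

By Theorem 1, LUCB Pivot is therefore asymptotically optimal among interval certified algorithms on every instance of M2 and M3.

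## 5 Examples

Consider Gaussian BAI with $k=K-1$ suboptimal arms, all at gap $\Delta$. Constraint (2) becomes $1/n_1+1/n_i\le\Delta^2/2$, and direct calculation gives
$$T^*=\frac{2(1+\sqrt k)^2}{\Delta^2},\qquad T_{\rm LUCB}=2T^*,\qquad T_{\rm CI}=\frac{2(1+k^{1/3})^3}{\Delta^2}.$$
KKN's constant for LUCB Greedy, without its factor $\alpha$, is $8(k+1)/\Delta^2$. The table lists the ratios to $T^*$ given by these formulas. The case $k=9$ is the first instance simulated by KKN.

| $k$ | LUCB Greedy (KKN bound) | LUCB | LUCB Pivot |
|---|---|---|---|
| 1 | 2 | 2 | 2 |
| 9 | 2.50 | 2 | 1.83 |
| 64 | 3.21 | 2 | 1.54 |
| 729 | 3.72 | 2 | 1.28 |
| $\to\infty$ | 4 | 2 | 1 |

## Supplementary Material

Throughout, $R$ is the number of non-terminal rounds, so $\tau\le K+2R$. Since counts start at one, an arm is pulled at most $z$ times in rounds that begin with its count at most $z$.

### A Preliminaries

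**Shape of the divergences.** The functions $d_i$ and, almost surely, $\hat d_{i,n}$ are finite and continuous on $I$. Each is strictly decreasing to the left of its mean and strictly increasing to the right, and vanishes at that mean if it lies in $I$. Moreover, $d_i$ diverges at both ends of $I$.

These facts are immediate in M1 and standard in M2. In M3, they follow from the convexity of (1) in $x$, the lower bound by the Bernoulli divergence, and the dual formula
$$d_i(x)=\max_{-1/x\le\lambda\le1/(1-x)}\mathbb E_{\nu_i}\log(1-\lambda(X-x))\le\log\frac1{\min(x,1-x)}.\tag{3}$$
Formula (3) also holds for empirical laws (Honda and Takemura 2010; Garivier et al. 2022).

In particular, a point $x\in I$ lies in $J_i$ exactly when $Z_i(N_i,x)\le\beta(t)$.

**Deviation bounds.** In M1 and M2, Chernoff's bound and Theorem 1 of Garivier (2013) give, respectively,
$$\mathbb P(Z_i(n,\mu_i)>z)\le2e^{-z},\qquad \mathbb P\Big(\max_{n\le T}Z_i(n,\mu_i)>z\Big)\le2e\lceil z\log T\rceil e^{-z}.\tag{4}$$
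We use the second bound only for $z>1$ and $T\ge2$. In M3, Proposition 13 of Garivier et al. (2022), applied to both tails, gives
$$\mathbb P(Z_i(n,\mu_i)>z)\le2e(2n+1)e^{-z}\le17ne^{-z}.\tag{5}$$

**Lemma 1.** *With probability at least $1-\delta$, all intervals contain their means in all rounds. For integers $T\ge2$, let*
$$W_T=\Big\{\max_i\max_{n\le T}Z_i(n,\mu_i)>\beta(T/2)\Big\}.$$
*Outside $W_T$, all intervals contain their means in the rounds of $(T/2,T]$. For $\delta\le1/e$, we have $\sum_{T\ge2}\mathbb P(W_T)\le C(1+\log K)$, with $C$ depending only on $\alpha$.*

*Proof.* A miss in round $t$ with $N_i(t)=n$ implies $Z_i(n,\mu_i)>\beta(t)\ge\beta(n)$. Summing the fixed-$n$ bounds over $i$ and $n$ gives at most $\delta$, by the choice of $c$. The second claim follows from $N_i(t)\le t$.

By (4) and (5), $\mathbb P(W_T)$ is at most a constant times $\delta\lceil\beta(T/2)\log T\rceil T^{-\alpha}$ in M1 and M2, and a constant times $\delta T^{2-\alpha}$ in M3. Sum over $T$ and use $\delta L\le1$. ∎

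The next observation is due to Kalyanakrishnan et al. (2012).

**Lemma 2.** *In a non-terminal round in which all intervals contain their means, $G\subset J_h\cup J_\ell$.*

*Proof.* Suppose $x\in G$ lies in neither interval. If $J_h$ is above $x$ and $J_\ell$ is below, the algorithm stops. The opposite arrangement contradicts $\hat\mu_h\ge\hat\mu_\ell$. If both are above $x$, then the $m+1$ arms of $S\cup\{\ell\}$ have means above $x$, which is impossible. The case in which both are below is symmetric. ∎

Enumerate the rationals of $I$. Let $E_j(L)$ be the event that, for every arm $i$ and each of the first $j$ rationals $x$,
$$|\hat d_{i,n}(x)-d_i(x)|+|\hat\mu_{i,n}-\mu_i|\le1/j\quad\text{for all }n\ge\sqrt L,\tag{6}$$
$$Z_i(n,x)\le L\quad\text{for all }n<\sqrt L.\tag{7}$$

**Lemma 3.** *For fixed $x\in I$ and $\eta>0$, the probability that $|\hat d_{i,n}(x)-d_i(x)|+|\hat\mu_{i,n}-\mu_i|>\eta$ decays exponentially in $n$. For fixed $j$, we have $\mathbb P(E_j(L)^c)=o(1/L)$, and almost surely $E_j(L)$ holds for all large $L$.*

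*Proof.* In M1 and M2, the first claim follows from Chernoff's bound and continuity in the empirical mean.

In M3, shrink the range of $\lambda$ in (3) by a factor $1-\gamma$. For any law, this lowers the maximum by at most $-\log(1-\gamma)$, because
$$1-(1-\gamma)\lambda(X-x)=\gamma+(1-\gamma)(1-\lambda(X-x)).$$
The same identity shows that the restricted integrands are uniformly Lipschitz in $X$. Hence (3) is continuous in the Kolmogorov distance, and the Dvoretzky–Kiefer–Wolfowitz inequality gives the claim.

Consequently (6) fails with probability exponentially small in $\sqrt L$. In M3, (7) holds for large $L$ by (3). In M2, and in M1 with $\theta_x=x$,
$$Z_i(n,x)=Z_i(n,\mu_i)+nd_i(x)+(\theta_{\mu_i}-\theta_x)\,n(\hat\mu_{i,n}-\mu_i).$$
Over $n<\sqrt L$, the first term exceeds $L/3$ with probability at most $2\sqrt Le^{-L/3}$. The second is $O(\sqrt L)$. The third exceeds $L/3$ with probability $O(L^{-3/2})$, by Kolmogorov's inequality.

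Finally, $\hat d_{i,n}(x)\to d_i(x)$ and $\hat\mu_{i,n}\to\mu_i$ almost surely. In particular $\sup_n\hat d_{i,n}(x)<\infty$, so both (6) and (7) hold for all large $L$. ∎

### B Proof of Theorem 1

We apply the change of measure of Lai and Robbins (1985) after discretizing the random separation point.

Fix $\varepsilon\in(0,1)$ and a small $\eta>0$. Choose finitely many points $x_k\in\overline G$ so that every point of $\overline G$ is at distance less than $\eta$ from one of them. Put $y_{ik}=x_k-\eta$ for $i\in A$, and $y_{ik}=x_k+\eta$ for $i\in B$. For small $\eta$ these points lie in $I$, and $d_i(y_{ik})>0$.

On stopping, let $Y=\max_{b\notin S}\sup J_b$, and define
$$H_k=\{\tau<\infty,\ S=A,\ |Y-x_k|<\eta\}.$$
If all reported intervals contain their means, then $S=A$ and $Y\in\overline G$. So the events $H_k$ cover $\{\tau<\infty\}$ up to probability $K\delta$. On $H_k$, we have $y_{ik}\notin J_i$ for every $i$.

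Fix $i$ and $k$. By (1), there is a law $\rho$ with mean $y_{ik}$ and $\mathrm{KL}(\nu_i,\rho)<(1+\varepsilon)d_i(y_{ik})$. When $\nu_i$ is replaced by $\rho$, the event $H_k$ has probability at most $\delta$.

Let $Q_n$ be the log-likelihood ratio of $\nu_i$ to $\rho$ on the first $n$ rewards of arm $i$, and set
$$n^*=\frac{(1-\varepsilon)L}{(1+\varepsilon)d_i(y_{ik})}.$$
With $N_i$ denoting the final count, a change of measure gives
$$\mathbb P(H_k,\ N_i\le n^*)\le e^{(1-\varepsilon)L}\delta+\mathbb P\Big(\max_{n\le n^*}Q_n>(1-\varepsilon)L\Big).$$
The first term equals $\delta^\varepsilon$. The second tends to zero, since $\max_{n\le n^*}Q_n/n^*\to\mathrm{KL}(\nu_i,\rho)$ almost surely.

A union bound over $i$ and $k$ shows that, with probability tending to one,
$$\frac\tau L\ge\frac{1-\varepsilon}{1+\varepsilon}\,\min_k\sum_i\frac1{d_i(y_{ik})}.$$
By continuity of the $d_i$ and compactness of $\overline G$, the minimum has lower limit at least $T_{\rm CI}$ as $\eta\downarrow0$. Since $\varepsilon$ and $\eta$ are arbitrary, the theorem follows. ∎

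### C Proofs of Theorems 2 and 5

Let $T_0=T_{\rm LUCB}$ for Algorithm 1 and $T_0=T_{\rm CI}$ for Algorithm 2.

**Lemma 4.** *For every $\varepsilon>0$ there is a $j$ such that, whenever $L\ge j$ and $E_j(L)$ holds, $|\tau/L-T_0|\le\varepsilon$. For Algorithm 1, the final counts also satisfy $|N_i/L-1/d_i(s)|\le\varepsilon$.*

*Proof.* Otherwise there are $L_j\ge j$ and sample paths in $E_j(L_j)$ on which the conclusion fails. It suffices to prove the asserted limits along a subsequence of these. We write $L$ for $L_j$, and all limits are as $j\to\infty$.

For $t\le L^2$, we have $L\le\beta(t)\le L+o(L)$. By (6), monotonicity on each side of the mean, and continuity of $d_i$,
$$\hat d_{i,n}\to d_i\quad\text{uniformly over }n\ge\sqrt L\text{ and over compact subsets of }I.\tag{8}$$
Call an arm *settled* if $N_i\ge\sqrt L$. Let $t_0$ be the first round in which all arms are settled. The two algorithms agree before $t_0$.

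*Step 1: LUCB explores by itself, and $t_0=o(L)$.* Fix $D>0$. Choose rationals $x_-<\mu_K$ and $x_+>\mu_1$ in $I$ with $d_i(x_\pm)\ge D$ for all $i$.

Consider a round $t\le L^2$ with an unsettled arm $i$. For large $j$, (7) shows that the interval of every unsettled arm contains $[x_-,x_+]$. By (6), every settled arm has its empirical mean in $[x_-,x_+]$. Thus $J_i$ meets every other interval, and the round is non-terminal.

If $i\notin S$, then $\mathrm{UCB}_\ell\ge x_+$. Either $\ell$ is unsettled, or it is settled and $x_+\in J_\ell$. In both cases $N_\ell\le2L/D$ for large $j$. If $i\in S$, the same reasoning with $x_-$ gives $N_h\le2L/D$.

There are therefore at most $2KL/D$ such rounds. Since $D$ is arbitrary, the algorithm reaches round $t_0$, and $t_0=o(L)$.

*Step 2: intervals determine counts.* In rounds $t_0\le t\le L^2$ we have $S=A$ for large $j$. By (8), uniformly over these rounds and over $x$ in a compact subset of $G$,
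$$x\in J_i\ \Rightarrow\ N_i\le\frac L{d_i(x)}+o(L),\qquad x\notin J_i\ \Rightarrow\ N_i\ge\frac L{d_i(x)}-o(L).\tag{9}$$
Such an $x$ lies between the empirical means of $B$ and those of $A$. Hence $x\notin J_h$ implies $x\notin J_a$ for all $a\in A$, and likewise for $\ell$ and $B$. Also, $x\in J_h\cup J_\ell$ in every non-terminal round.

*Step 3: upper bound for Algorithm 1.* Call a non-terminal round in $[t_0,L^2]$ *$A$-open* if $s\in J_h$, and *$B$-open* if $s\in J_\ell$. By (9), there are at most $L\Phi_A(s)+o(L)$ rounds that are $A$-open.

Once a round is not $A$-open, every $a\in A$ has $N_a\ge L/d_a(s)-o(L)$. By (9) again, only $o(L)$ later rounds can be $A$-open. So all but $o(L)$ of the $A$-open rounds occur before round $t_0+L\Phi_A(s)+o(L)$.

The same holds for $B$, with the same deadline because $\Phi_B(s)=\Phi_A(s)$. Every non-terminal round in $[t_0,L^2]$ is $A$-open or $B$-open. The algorithm therefore stops before round $L^2$, and
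$$R\le L\Phi_A(s)+o(L).\tag{10}$$

*Step 4: upper bound for Algorithm 2.* For large $j$, the objective defining $p$ is continuous and diverges at both ends of its interval, so it has a minimizer. Pass to a subsequence with $p\to p^*\in\overline G$. Compare $p$ with a fixed minimizer of $\Phi$ and use (8). This shows that $p^*\in G$ and $\Phi(p^*)=T_{\rm CI}$.

By Step 2, every arm pulled in a round of $[t_0,L^2]$ has $p$ in its interval. By (9), arm $i$ receives at most $L/d_i(p^*)+o(L)$ pulls in these rounds. The algorithm therefore stops before round $L^2$, and $\tau\le T_{\rm CI}L+o(L)$.

*Step 5: matching lower bounds.* For either algorithm, choose $y\in(\mathrm{UCB}_\ell,\mathrm{LCB}_h)$ at termination. Pass to a subsequence with $y\to y^*\in\overline G$. No interval contains $y$, so $N_i\hat d_{i,N_i}(y)>L$ for every $i$. By (8) and $\tau=O(L)$, we get $y^*\in G$ and
$$\liminf N_i/L\ge1/d_i(y^*)\quad\text{for all }i.\tag{11}$$
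For Algorithm 2, this gives $\liminf\tau/L\ge\Phi(y^*)\ge T_{\rm CI}$, as required.

For Algorithm 1, each of $A$ and $B$ receives one pull per round from $t_0$ on. So (10) and (11) give $\Phi_A(y^*)\le\Phi_A(s)$ and $\Phi_B(y^*)\le\Phi_B(s)$. Strict monotonicity forces $y^*=s$. The lower bounds (11) then sum to the upper bound on $\tau/L$ given by (10), so each of them is a limit. ∎

Lemmas 3 and 4 give the almost sure statements. Fatou's lemma then gives $\liminf\mathbb E\tau/L\ge T_0$.

For the upper bound in expectation, let $V_i$ be the last $n$ with $\hat d_{i,n}(s)<d_i(s)/2$, or zero if there is none. By Lemma 3, $V=\sum_iV_i$ has finite mean. It does not depend on $\delta$.

Let $T\ge2L^2$ be an integer, and suppose that $R\ge T$ and $W_T$ does not occur. Both algorithms pull both candidates in the rounds of $(T/2,T]$. By Lemma 2, each such round pulls an arm with $s\in J_i$, and hence with $N_i\le V_i+2\beta(T)/d_i(s)$. Therefore
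$$T/2\le V+2\beta(T)\Phi(s).$$
For large $L$, the last term is at most $T/4$ for all $T\ge2L^2$. So $\mathbb P(R\ge T)\le\mathbb P(W_T)+\mathbb P(V\ge T/4)$. Summing over $T$ gives $\mathbb E(R-\lceil2L^2\rceil)^+=O(1)$.

With $j$ as in Lemma 4, we conclude that
$$\mathbb E\tau\le(T_0+\varepsilon)L+(K+2\lceil2L^2\rceil)\,\mathbb P(E_j(L)^c)+O(1)=(T_0+\varepsilon)L+o(L).$$
Since $\varepsilon$ is arbitrary, Theorems 2 and 5 follow. ∎

### D Proof of Theorem 4

In this section, constants depend only on $\alpha$.

*Step 1: truncation.* Suppose that $R\ge T$ and $W_T$ does not occur. By Lemma 2, each round of $(T/2,T]$ pulls an arm whose interval contains both $\mu_i$ and $s$. Such an arm has $N_i\le4\beta(T)/d_i(s)$. By Theorem 3,
$$T\le8\beta(T)\Phi(s)\le16T^*\beta(T).$$

Put $T_1=\lceil C_1(1+T^*(L+\Lambda))\rceil$, so that $\log T_1\le\log(2C_1)+2\Lambda$. If $C_1$ is large enough, the last display is false for all $T\ge T_1$. Writing $R'=\min(R,T_1)$, Lemma 1 gives
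$$\mathbb E\tau\le2\,\mathbb ER'+CK.\tag{12}$$
For any fixed $C_2$, this proves the theorem when $L\le C_2\Lambda$. From now on, assume $L>C_2\Lambda$ with $C_2$ large.

Define
$$\sigma=\sqrt{2\log(2KT_1^2)},\qquad u=\sqrt{2L}-\sigma,\qquad v=\sqrt{2\beta(T_1)}+\sigma.$$
Then $\sigma\le C\sqrt\Lambda$, $u\ge\sqrt L$ and $v\le\sqrt{2L}+C\sqrt\Lambda$.

With probability at least $1-1/T_1$, we have $|\hat\mu_{i,n}-\mu_i|\le\sigma/\sqrt n$ for all $i$ and all $n\le T_1$. The complement contributes at most $1$ to $\mathbb ER'$, so we work on this event. In all rounds $t\le R'$,
$$\frac u{\sqrt{N_i}}\le\mathrm{UCB}_i-\mu_i\le\frac v{\sqrt{N_i}},\qquad \mu_i-\mathrm{LCB}_i\le\frac v{\sqrt{N_i}}.\tag{13}$$

*Step 2: a modified separation point.* We shift the separation point to pay for the rounds in which arm 1 is not pulled. Let $\kappa=u/(2\sigma)$. For $g\in(0,\Delta_2)$ and $i\ge2$, set
$$a_i=(\Delta_i-g)^{-2},\qquad b_i=(\Delta_i+\kappa g)^{-2},\qquad F=\sum_{i\ge2}a_i.$$
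By the intermediate value theorem, we can choose $g$ so that
$$F=g^{-2}+\sum_{i\ge2}b_i.\tag{14}$$
Put $x=\mu_1-g$. We claim that
$$2F\le(1+\sigma/u)\,T^*.\tag{15}$$

Let $n$ be feasible with $\sum_in_i=T^*$. Evaluating (2) at $x$ and at $\mu_1$ gives, for $i\ge2$,
$$n_1g^2+n_i/a_i\ge2,\qquad n_i\ge2/\Delta_i^2.$$
Multiply the first inequality by $a_i-b_i\ge0$ and the second by $b_i/a_i$. Adding them and summing over $i\ge2$, we obtain from (14)
$$T^*\ge2\sum_{i\ge2}\Big[a_i-b_i+b_i(1-g/\Delta_i)^2\Big]\ge2F-4\sum_{i\ge2}\frac{b_ig}{\Delta_i}.$$
Since $b_i\le1/(4\kappa g\Delta_i)$, the subtracted term is at most $\kappa^{-1}\sum_{i\ge2}\Delta_i^{-2}\le T^*/(2\kappa)$. This proves (15).

*Step 3: counting rounds.* By (13), for $i\ge2$,
$$\mathrm{UCB}_i\ge x\ \Rightarrow\ N_i\le v^2a_i,\qquad \mathrm{UCB}_i<x\ \Rightarrow\ N_i>u^2a_i.\tag{16}$$
Divide the rounds $t\le R'$ into three types.

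1. *A suboptimal arm with $\mathrm{UCB}_i\ge x$ is pulled.* By (16), there are at most $v^2F$ such rounds.
2. *The round is not of type 1, and $h\ne1$.* Then $\mathrm{UCB}_\ell\ge\mathrm{UCB}_1>x$, so $\ell=1$. Also $\hat\mu_1\le\hat\mu_h\le\mathrm{UCB}_h<x$, so $N_1\le\sigma^2/g^2$. By (14), there are at most $\sigma^2F$ such rounds.
3. *The round is not of type 1, and $h=1$.* Then every suboptimal arm has $\mathrm{UCB}_i<x$. The round is non-terminal, so $\mathrm{LCB}_1<x$ and $N_1\le v^2/g^2$.

If no round has type 3, then $R'\le(v^2+\sigma^2)F$. Otherwise, let $t_1$ be the last round of type 3. By (16), at most $(v^2-u^2)F+K$ rounds of type 1 follow it. Hence
$$R'-t_1\le(v^2-u^2+\sigma^2)F+K.$$

Arm 1 is pulled in at most $v^2/g^2$ of the first $t_1$ rounds. In each of the others, both candidates are suboptimal, and $\hat\mu_h\ge\hat\mu_1$ gives
$$\Delta_h\le\frac\sigma{\sqrt{N_h}}+\frac\sigma{\sqrt{N_1}}.$$
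One possibility is $N_h\le4\sigma^2/\Delta_h^2$, which happens in at most $4\sigma^2F$ rounds. Otherwise $1/\sqrt{N_1}\ge\Delta_h/(2\sigma)\ge g/(2\sigma)$. In that case, $\mathrm{UCB}_\ell\ge\mathrm{UCB}_1$ and (13) give
$$\frac v{\sqrt{N_\ell}}\ge\Delta_\ell+\kappa g.$$
This means $N_\ell\le v^2b_\ell$, which happens in at most $v^2\sum_{i\ge2}b_i$ rounds. By (14), we get $t_1\le(v^2+4\sigma^2)F$.

In all cases, $R'\le(2v^2-u^2+5\sigma^2)F+K$. By (15) and the bounds on $\sigma$, $u$ and $v$,
$$2R'\le T^*(1+\sigma/u)(2v^2-u^2+5\sigma^2)+2K\le2T^*L+CT^*\sqrt{L\Lambda}+2K.$$
Substituting into (12) completes the proof. ∎
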